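# SHORT PROOFS OF THE GLOBAL RATES FOR MIXING DENSITIES IN DISCRETE EXPONENTIAL FAMILY MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* For discrete exponential family mixtures over a known bounded parameter interval, Loh and Zhang (1996) bounded the weighted $L^p$-risk, $1\le p\le\infty$, of a kernel estimator of the mixing density. They also gave logarithmic lower bounds for the local minimax risk at interior points of their smoothness classes. We give short, self-contained proofs of both results. The lower bound for densities comes from smoothing the even and odd halves of a binomial law. The lower bound for distribution functions comes from random rounding to even and odd Chebyshev nodes. The upper bound is proved with one regularity condition fewer. For Poisson mixtures over a bounded interval, the same proofs show that the minimax $L^p$ rate over a class of densities of smoothness $\alpha>0$ with an interior point is exactly $(\log\log n/\log n)^\alpha$.

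*Key words and phrases:* Discrete exponential family, kernel estimator, local minimax risk, mixing density, moment matching.

## 1. Introduction

Suppose that the counts $X_1,\ldots,X_n$ are drawn independently from

$$f(x;G)=\int_0^{\theta^*}C(\theta)q(x)\theta^x\,dG(\theta),\qquad x=0,1,2,\ldots. \tag{1}$$

Here $\theta^*<\infty$ and the numbers $q(x)>0$ are known, and $A(\theta)=1/C(\theta)=\sum_xq(x)\theta^x$ is finite on $[0,\theta^*)$. The unknown is the distribution $G$ on $(0,\theta^*)$, or its density $g$.

The main result of Loh and Zhang (1996), hereafter LZ, has two halves. Their Theorem 1 bounds the risk of a kernel estimator of $g$, under regularity conditions on $C$. Their Theorem 3 shows that, near an interior point of a class of smoothness $\alpha$, no estimator beats the rate $(\log n)^{-\alpha}$ for $g$ when $\alpha>0$, or $(\log n)^{-\alpha-1}$ for $G$ when $\alpha\ge0$. We prove both theorems in full. Section 2 states the upper bound and Section 3 the lower bounds, together with a sharper version for the Poisson family. The proofs are in Appendices I and II. We do not treat the supplementary upper bounds of LZ for distribution functions or for $\theta^*=\infty$.

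The chief simplification is in the lower bound. LZ use three hypotheses built from modulated gamma densities with polynomial ends. They need the asymptotic $L^p$ norms of the derivatives of those densities, and an oscillatory integral estimate from Zhang (1995). We use two hypotheses, made of disjoint translates of one bump. Their moments agree by the binomial theorem, and their norms need not be computed because they cancel. For the upper bound the gain is more modest. We keep the estimator and the error decomposition of LZ, but reduce the smoothing bias to two terms and supply the estimates for which they refer elsewhere.

The two-point method goes back to Le Cam (1973), and moment matching is a standard way to apply it to mixtures. Hengartner (1997) and Roueff and Rydén (2005) used orthogonal polynomials to obtain sharp $L^2$ rates, including the Poisson rate, over Sobolev and approximation classes. Lee and Kennedy (2026) used tapered Legendre sums for pointwise estimation in binomial mixtures. Closest to our density argument is Fathallah (2026), who treats twice differentiable Poisson mixing densities in $L^2$ with disjoint bumps whose coefficients form a vertex of a section of a cube. The last three papers add a signed perturbation to a reference density that must dominate it. We instead mix in probability densities, as LZ do in their (29), so the center of the neighborhood need not be bounded below anywhere.

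Our other ingredients are also known. The even and odd binomial weights are the equally spaced case of the divided-difference weights in Kong and Valiant (2017), who used Chebyshev nodes to separate two moment-matched laws in Wasserstein distance; see also Jin, Musco, Sidford and Singh (2023). The kernel of Jackson (1912) was applied to moment problems by Braverman, Krishnan and Musco (2021). We combine these two devices to keep both hypotheses close to a prescribed $G_0$. Global Wasserstein rates for Poisson mixtures are in Miao, Kong, Vinayak, Sun and Han (2021).

We write $\|\cdot\|_p$ for the $L^p$-norm on $(0,\theta^*)$ and $k^*(t)=\int e^{ity}k(y)dy$. Densities are extended by zero to the real line, and the existence of a $j$th derivative means that the preceding one is locally absolutely continuous on the line. A real number is split as $\kappa=\kappa'+\kappa''$, with $\kappa'$ an integer and $0<\kappa''\le1$. The symbol $\lesssim$ hides a constant that depends only on fixed quantities. In particular, the constant does not depend on $n$, on $\theta$, or on the small number $\eta$ of Appendix II.

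## 2. Kernel Estimators

Take an even integrable function $k$ whose transform $k^*$ vanishes outside $[-1,1]$, and such that

$$\int k(y)dy=1,\qquad \int y^jk(y)dy=0\quad(1\le j<\alpha_0),\qquad \int|y|^{\alpha_0}|k(y)|dy<\infty. \tag{2}$$

Let $f_n(x)$ be the relative frequency of $x$ in the sample. The estimator of LZ is

$$\hat g_n(\theta)=\frac{I\{\theta\le a_n\}}{C(\theta)}\sum_{x=0}^{m_n}\frac{k_x(\theta)f_n(x)}{q(x)}, \tag{3}$$

where

$$k_x(\theta)=\frac1{2\pi x!}\int_{-c_n}^{c_n}t^x\cos(x\pi/2-t\theta)\,k^*(t/c_n)\,dt. \tag{4}$$

Here $a_n=\theta^*$ if $C(\theta^*-)>0$, and otherwise $a_n=\theta^*-a^*/c_n$ with $a^*>0$ fixed. Of the integers $m_n\ge1$ and the numbers $c_n\to\infty$ we require only that, for large $n$,

$$e\theta^*c_n+\beta_1\log c_n<m_n+1, \tag{5}$$

$$c_n+\max_{1\le x\le m_n}\log\{1/q(x)\}\le\beta_0\log n, \tag{6}$$

where $0<\beta_0<1/2$. The choice made in (10) and (11) of LZ satisfies both inequalities.

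For $\alpha>0$ and a weight $w\in L^p(0,\theta^*)$, let $\mathcal G_\alpha(p,w,M)$ consist of the densities $g$ on $(0,\theta^*)$ with

$$\|w\{g^{(\alpha')}(\cdot+\delta)-g^{(\alpha')}\}\|_p<M|\delta|^{\alpha''},\qquad\delta\ne0. \tag{7}$$

The regularity conditions on the family are that, for some $\gamma\ge0$ and $\rho=\alpha+\gamma$,

$$(\theta^*-\theta)^\gamma\lesssim C(\theta),\qquad |C^{(\rho')}(\theta)-C^{(\rho')}(z)|\lesssim|\theta-z|^{\rho''},\qquad \theta,z\in(0,\theta^*). \tag{8}$$

**Theorem 1.** *Let $\alpha>0$ and $1\le p\le\infty$. Assume (8), and let (2), (5) and (6) hold with $\alpha_0\ge\rho$, $\beta_1\ge\rho$ and $c_n\to\infty$. Then*
$$\sup\{E_g\|w(\hat g_n-g)\|_p:g\in\mathcal G_\alpha(p,w,M)\}=O(c_n^{-\alpha}).$$

**Remark.** The conditions in (8) are (14) and (16) of LZ. Their condition (15) is not needed.

Suppose that $1/q(x)\le B_0B^x(x!)^\beta$ for all $x$. Then $\max_{x\le m}\log\{1/q(x)\}\le\beta m\log m+O(m)$. So (5) and (6) hold with $m_n=\lceil3\theta^*c_n\rceil$, if $c_n$ is a small multiple of $\log n$ when $\beta=0$, or of $\log n/\log\log n$ when $\beta>0$.

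**Example 1.** (Negative binomial) Let $\theta^*=1$ and $C(\theta)=(1-\theta)^\nu$ for an integer $\nu\ge1$. We may take $\gamma=\nu$ and $\beta=0$, and the risk is $O((\log n)^{-\alpha})$.

**Example 2.** (Poisson) Let $C(\theta)=e^{-\theta}$. We may take $\gamma=0$ and $\beta=1$, and the risk is $O((\log\log n/\log n)^\alpha)$.

## 3. Optimal Rate of Convergence

Now let $w=1$, and write $\mathcal G_\alpha=\mathcal G_\alpha(p,1,M)$. For $\alpha\ge0$, let $\mathcal G^{cdf}_\alpha$ consist of the distributions $G$ on $(0,\theta^*)$ with $\|G^{(\alpha'+1)}(\cdot+\delta)-G^{(\alpha'+1)}\|_p<M|\delta|^{\alpha''}$ for all $\delta\ne0$. For $\alpha>0$ this is $\mathcal G_\alpha$ again. Put

$$[G]_\alpha=\sup_{\delta\ne0}|\delta|^{-\alpha''}\|G^{(\alpha'+1)}(\cdot+\delta)-G^{(\alpha'+1)}\|_p.$$

As in the proof of LZ, $G_0$ or its density $g_0$ is an *interior point* if it belongs to the class with a smaller value of $M$, that is, if $[G_0]_\alpha<M$. Given a sequence $\ell_n$, the local minimax risks are

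$$r_n(g_0)=\inf_{\tilde g_n}\sup\{E_g\|\tilde g_n-g\|_p:g\in\mathcal G_\alpha,\ \|g-g_0\|_p\le M_1\ell_n^{-\alpha}\}, \tag{9}$$

$$r_n^{cdf}(G_0)=\inf_{\tilde G_n}\sup\{E_G\|\tilde G_n-G\|_p:G\in\mathcal G^{cdf}_\alpha,\ \|G-G_0\|_p\le M_1\ell_n^{-\alpha-1}\}, \tag{10}$$

with the infima taken over all estimators.

**Theorem 2.** *Let $1\le p\le\infty$, $M_1>0$ and $\ell_n=\log n$.*

(i) *If $\alpha>0$ and $g_0$ is an interior point of $\mathcal G_\alpha$, then $\liminf_n\ell_n^\alpha\,r_n(g_0)>0$.*

(ii) *If $\alpha\ge0$ and $G_0$ is an interior point of $\mathcal G^{cdf}_\alpha$, then $\liminf_n\ell_n^{\alpha+1}r_n^{cdf}(G_0)>0$.*

*For the Poisson family, both statements also hold with $\ell_n=\log n/\log\log n$.*

Combining part (i) with Examples 1 and 2 gives the exact rates. In the Poisson case the bounds of LZ differ by a factor $(\log\log n)^\alpha$.

**Corollary 1.** *Let $\alpha>0$ and $1\le p\le\infty$, and suppose that $\mathcal G_\alpha$ has an interior point. The minimax $L^p$-risk over $\mathcal G_\alpha$ is of exact order $(\log n)^{-\alpha}$ in Example 1 and $(\log\log n/\log n)^\alpha$ in Example 2. The estimator (3), tuned as in Section 2, attains both rates.*

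To prove Theorem 2 we take $m=\lceil2\ell_n\rceil$ and compare

$$G_\pm=(1-\varepsilon)G_0+\varepsilon U_\pm, \tag{11}$$

where $U_+$ and $U_-$ have smooth densities $u_\pm$ and the same first $m$ moments. Fix a $C^\infty$ probability density $\psi$ with compact support in $(0,1)$. For part (i) we use

$$u_\pm(\theta)=2^{-m}\sum_{j:\,(-1)^j=\pm1}\binom{m+1}{j}\frac1h\,\psi\Big(\frac{\theta-t_0}h-j\Big), \tag{12}$$

where $0\le j\le m+1$, $t_0=\theta^*/2$, and $h$ is of order $1/m$.

The neighborhood in (10) is smaller by a factor $\ell_n$, so for part (ii) the laws $U_\pm$ must lie within $O(1/m)$ of $G_0$. We arrange this by moving each point of $G_0$ a random distance of order $1/m$. Step 4 of the proof in LZ checks smoothness and separation but not this neighborhood constraint. The argument below covers it, including the case $p=1$, $\alpha=0$, in which $G_0$ may be singular.

## Appendix I. Proof of the Upper Bound

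For $g\in\mathcal G_\alpha(p,w,M)$ write

$$g(\theta+\delta)=\sum_{j=0}^{\alpha'}g^{(j)}(\theta)\delta^j/j!+R(\theta,\delta).$$

The integral form of the remainder, (7) and Minkowski's inequality give

$$\|wR(\cdot,\delta)\|_p\le M|\delta|^\alpha. \tag{13}$$

Let $d>0$ and $\theta\ge\theta^*-d$. Then $g(\theta+ld)=0$ for $l=1,\ldots,\alpha'+1$, so the Taylor polynomial equals $-R(\theta,ld)$ at these $\alpha'+1$ points. Solving for its coefficients gives $d^j|g^{(j)}(\theta)|\lesssim\sum_l|R(\theta,ld)|$. Therefore

$$\|wg^{(j)}I\{\theta\ge\theta^*-d\}\|_p\lesssim d^{\alpha-j},\qquad0\le j\le\alpha'. \tag{14}$$

Taking $d=\theta^*$ shows that $\|wg^{(j)}\|_p\lesssim1$.

**Proof of Theorem 1.** Write $c=c_n$ and $m=m_n$; all constants below are uniform in $g$. By (14), the interval $(a_n,\theta^*)$ contributes $O(c^{-\alpha})$ to the loss. On $(0,a_n]$, (8) and the monotonicity of $C$ give $1/C(\theta)\lesssim c^\gamma$. There we have $\hat g_n-g=(e_1+e_2)/C$, where

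$$H(\theta)=\int k(y)(Cg)(\theta+y/c)\,dy,\qquad e_1=\sum_{x\le m}\frac{k_xf_n(x)}{q(x)}-H,\qquad e_2=H-Cg.$$

*Step 1. Sampling and truncation.* By Fourier inversion and the Taylor series of the cosine, $ck(c(z-\theta))=\sum_xk_x(\theta)z^x$. Hence $H=\sum_xk_xf(x;G)/q(x)$. We have the three bounds

$$|k_x|\lesssim\frac{c^{x+1}}{(x+1)!},\qquad \frac{f(x;G)}{q(x)}\le C(0)(\theta^*)^x,\qquad E_g|f_n(x)-f(x;G)|\le n^{-1/2}.$$

Together with (5) and (6), they give

$$E_g\|e_1\|_\infty\lesssim n^{-1/2}e^c\max_{x\le m}\frac1{q(x)}+\sum_{j\ge m+2}\frac{(\theta^*c)^j}{j!}\lesssim n^{\beta_0-1/2}+e^{e\theta^*c-m-2}\lesssim c^{-\rho}.$$

The last inequality also uses $c=O(\log n)$, which follows from (6). Since $w\in L^p$, the term $e_1/C$ contributes $O(c^{\gamma-\rho})=O(c^{-\alpha})$.

*Step 2. Smoothing bias.* Continue $C$ beyond each endpoint by its Taylor polynomial of degree $\rho'$, and multiply by a smooth cutoff equal to one on $[0,\theta^*]$. This leaves $Cg$ unchanged. Now $C$ has compact support, and $C^{(\rho')}$ is $\rho''$-Hölder on the line. We claim that

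$$|C(\theta+y/c)|\lesssim C(\theta)(1+|y|)^\gamma,\qquad0<\theta\le a_n,\quad y\in\mathbb R. \tag{15}$$

This is clear if $C(\theta^*-)>0$. Otherwise $\gamma>0$ and $d=\theta^*-\theta\ge a^*/c$. Let $S$ be the Taylor polynomial of degree $\gamma'$ of $C(\theta+\cdot)$ at zero. By (8),

$$|C(\theta+\delta)-S(\delta)|\lesssim|\delta|^\gamma\lesssim C(\theta)|\delta/d|^\gamma,\qquad\delta\in\mathbb R.$$

As $0\le C(\theta+\delta)\le C(\theta)$ for $\delta\in[0,d]$, we get $|S|\lesssim C(\theta)$ on $[0,d]$. Interpolation at $\gamma'+1$ equally spaced points of $[0,d]$ then gives $|S(\delta)|\lesssim C(\theta)(1+|\delta|/d)^{\gamma'}$ for all $\delta$. This proves (15).

Put $\phi_j(\delta)=\delta^jC(\theta+\delta)$. Expanding $g$ alone, we obtain

$$e_2(\theta)=\int k(y)C(\theta+y/c)R(\theta,y/c)\,dy+\sum_{j=0}^{\alpha'}\frac{g^{(j)}(\theta)}{j!}\Big\{\int k(y)\phi_j(y/c)\,dy-\phi_j(0)\Big\}.$$

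Divide by $C(\theta)$ and take the weighted norm over $(0,a_n]$. By (13) and (15), the first term contributes at most a constant times

$$c^{-\alpha}\int|k(y)|(1+|y|)^\gamma|y|^\alpha dy=O(c^{-\alpha}).$$

In the second term, $\phi_j^{(\rho')}$ is $\rho''$-Hölder uniformly in $\theta$. Taylor's formula and (2) therefore bound each expression in braces by $O(c^{-\rho})$. Since $\|wg^{(j)}\|_p\lesssim1$, this term contributes $O(c^{\gamma-\rho})=O(c^{-\alpha})$. ∎

## Appendix II. Proofs of the Lower Bounds

Throughout, $m=\lceil2\ell_n\rceil$ and $n$ is large. The lemmas are proved at the end of this appendix.

**Lemma 1.** *For each $t_0\in(0,\theta^*)$ there is $b>0$, with $[t_0-2b,t_0+2b]\subset(0,\theta^*)$, such that the following holds for all large $n$. If the measure $d(G_+-G_-)$ is carried by this interval and annihilates the polynomials of degree at most $m$, then every estimator satisfies*

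$$\max_\pm E_{G_\pm}\|\tilde G_n-G_\pm\|_p\ge\tfrac14\|G_+-G_-\|_p.$$

*The same holds with densities in place of distribution functions.*

**Lemma 2.** *Let $\alpha\ge0$ and $[G_0]_\alpha<M$. Let $u_\pm$ be $C^\infty$ densities with compact support in $(0,\theta^*)$. Suppose that $\|u_\pm^{(j)}\|_p\lesssim\sigma m^j$ for each fixed $j\ge0$, where $\sigma=\sigma_m\gtrsim1$. Put $\varepsilon=\eta m^{-\alpha}/\sigma$. For all sufficiently small $\eta>0$, not depending on $m$, (11) defines distributions with $[G_\pm]_\alpha<M$.*

**Proof of Theorem 2(i).** Take $t_0=\theta^*/2$, $b$ from Lemma 1, and $h=b/(m+2)$. The functions (12) are probability densities supported in $(t_0,t_0+b)$. For a polynomial $P$ of degree at most $m$,

$$\int P(u_+-u_-)=2^{-m}\int\psi(y)\sum_{j=0}^{m+1}(-1)^j\binom{m+1}jP(t_0+hy+hj)\,dy=0,$$

because the sum is a difference of order $m+1$.

Put $\sigma=\|u_+-u_-\|_p$. The bumps in (12) have disjoint supports, so $\sigma\ge\|u_\pm\|_p\gtrsim\|u_\pm\|_1=1$. For the same reason, with the norms of $\psi$ taken on the line,

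$$\|u_\pm^{(j)}\|_p=h^{-j}\frac{\|\psi^{(j)}\|_p}{\|\psi\|_p}\|u_\pm\|_p\lesssim\sigma m^j.$$

Define $G_\pm$ as in Lemma 2. Since $g_0\in L^p$ by (14), their densities satisfy

$$\|g_+-g_-\|_p=\eta m^{-\alpha},\qquad\|g_\pm-g_0\|_p\le\varepsilon(\sigma+\|g_0\|_p)\lesssim\eta m^{-\alpha}.$$

For a small fixed $\eta$, both densities are thus admissible in (9). Lemma 1 gives $r_n(g_0)\ge\eta m^{-\alpha}/4$. ∎

For part (ii), the following lemma takes the place of the binomial weights.

**Lemma 3.** *For $m\ge1$ and $s\in[0,\pi]$ there are random angles $\Phi_\pm$, with laws continuous in $s$, such that*

$$\cos(3m\Phi_\pm)=\pm1,\qquad E\cos^j\Phi_+=E\cos^j\Phi_-\quad(0\le j\le m),\qquad E(\cos\Phi_\pm-\cos s)^2\le3/m^2.$$

**Proof of Theorem 2(ii).** Let $T$ have law $G_0$. Choose $t_0\in(0,\theta^*)$ in its support, take $b$ from Lemma 1, and put $J=[t_0-b,t_0+b]$.

*Step 1. Construction.* If $T=t_0+b\cos s\in J$, draw $\Phi_\pm$ as in Lemma 3 and set $Y_\pm=t_0+b\cos\Phi_\pm$. If $T\notin J$, set $Y_\pm=T$. Let $\xi$ be an independent variable with density $\psi$, and let $U_\pm$ be the law of

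$$Z_\pm=(1-h)Y_\pm+h\theta^*\xi,\qquad h=\tau/m.$$

The constant $\tau>0$ is fixed in Step 3.

The densities $u_\pm$ are smooth with compact support in $(0,\theta^*)$, and $|Z_\pm-Y_\pm|\le h\theta^*\le b$. Given $(T,\xi)$, the variables $Z_\pm$ have the same first $m$ moments. They coincide when $T\notin J$. So the pair (11) satisfies the hypothesis of Lemma 1.

*Step 2. Smoothness and distance from $G_0$.* Fix a sign and omit it from the notation. Put $D=|Y-T|+h\theta^*$ and $\Lambda(\theta)=P(|T-\theta|\le D)$. Lemma 3 gives $E(D^2\mid T)\lesssim m^{-2}$. By Chebyshev's inequality,

$$\Lambda(\theta)\lesssim E\min\{1,(m|T-\theta|)^{-2}\}\le\int_1^\infty\{G_0(\theta+y/m)-G_0(\theta-y/m)\}\,2y^{-3}dy.$$

We have $\|G_0(\cdot+\delta)-G_0\|_p\lesssim|\delta|$. This holds by definition if $\alpha=0$, and because $g_0\in L^p$ if $\alpha>0$. Hence $\|\Lambda\|_p\lesssim1/m$.

If $\theta$ lies between $T$ and $Z$, then $|T-\theta|\le D$. Thus $|U-G_0|\le\Lambda$. Next,

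$$u^{(j)}(\theta)=(h\theta^*)^{-j-1}E\,\psi^{(j)}\Big(\frac{\theta-(1-h)Y}{h\theta^*}\Big),$$

and the integrand vanishes unless $|\theta-Y|\le h\theta^*$, which again forces $|T-\theta|\le D$. Thus $|u^{(j)}|\lesssim m^{j+1}\Lambda$. Taking norms,

$$\|U_\pm-G_0\|_p\lesssim1/m,\qquad\|u_\pm^{(j)}\|_p\lesssim m^j. \tag{16}$$

*Step 3. Separation.* Let $V$ and $W$ vanish outside $J$, and define them on $J$ by

$$W(t_0+b\cos\varphi)=\sin^2\varphi,\qquad V(t_0+b\cos\varphi)=\sin^2\varphi\,\cos3m\varphi.$$

The function $V$ is continuous, and differentiation gives $|V'|\le(3m+2)/b\le5m/b$. By Lemma 3, $V(Y_\pm)=\pm W(Y_\pm)$ and $EW(Y_\pm)\to\omega=EW(T)$. The limit $\omega$ is positive by the choice of $t_0$. With $\tau=\omega b/(20\theta^*)$,

$$\frac{5m}b\|U_+-U_-\|_1\ge EV(Z_+)-EV(Z_-)\ge2\omega-o(1)-\frac{10m}b\,h\theta^*\ge\omega,$$

where the first inequality is an integration by parts. Hence $\|U_+-U_-\|_p\gtrsim1/m$.

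Finally, define $G_\pm$ as in Lemma 2 with $\sigma=1$. By (16), $\|G_\pm-G_0\|_p\lesssim\eta m^{-\alpha-1}$, so both distributions are admissible in (10) for a small fixed $\eta$. Since $\|G_+-G_-\|_p\gtrsim\eta m^{-\alpha-1}$, Lemma 1 completes the proof. ∎

**Proof of Lemma 1.** Choose $b<t_0/4$ so small that the disc $|z-t_0|\le4b$ lies in $\{|z|<\theta^*\}$ and contains no zero of $A$. For a set $B$ of nonnegative integers, let

$$F_B(z)=\sum_{x\in B}q(x)z^x/A(z).$$

On the disc, $F_B$ is analytic and bounded by $\max A(|z|)/|A(z)|$, whatever $B$ is. By Cauchy's estimate, its Taylor polynomial of degree $m$ at $t_0$ has error $O(2^{-m})$ on $[t_0-2b,t_0+2b]$. That polynomial is annihilated by $d(G_+-G_-)$, so

$$\sup_B|P_{G_+}(X_1\in B)-P_{G_-}(X_1\in B)|=\sup_B\Big|\int F_B\,d(G_+-G_-)\Big|\lesssim2^{-m}.$$

This is $o(1/n)$ when $\ell_n=\log n$.

In the Poisson case $F_B$ is entire, with $|F_B(z)|\le e^{2|z|}$. Cauchy's estimate on the circle $|z-t_0|=m$ improves the bound to $O((2be^2/m)^m)$. This is $n^{-2+o(1)}$ when $\ell_n=\log n/\log\log n$.

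In either case the two laws of the whole sample are eventually within $1/2$ in total variation. The pointwise minimum of their probability functions then has mass at least $1/2$. Summing the inequality $\|\tilde G_n-G_+\|_p+\|\tilde G_n-G_-\|_p\ge\|G_+-G_-\|_p$ against this minimum proves the claim. The argument for densities is identical. ∎

**Proof of Lemma 2.** For $\alpha>0$, the bounds on the derivatives of orders $\alpha'$ and $\alpha'+1$ give

$$\|u_\pm^{(\alpha')}(\cdot+\delta)-u_\pm^{(\alpha')}\|_p\lesssim\sigma m^{\alpha'}\min(1,m|\delta|)\le\sigma m^\alpha|\delta|^{\alpha''}.$$

For $\alpha=0$ we have $[U_\pm]_0\le\|u_\pm\|_p\lesssim\sigma$. In both cases $\varepsilon[U_\pm]_\alpha\lesssim\eta$. So for small $\eta$ we have $\varepsilon\le1$ and $[G_\pm]_\alpha\le[G_0]_\alpha+O(\eta)<M$. ∎

**Proof of Lemma 3.** For integers $j$, let $v_j=\lambda\max(m-|j|,0)$, where $\lambda^2=3/(2m^3+m)$, so that $\sum_jv_j^2=1$. Jackson's kernel

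$$F(\varphi)=\Big|\sum_jv_je^{ij\varphi}\Big|^2$$

is a trigonometric polynomial of degree $2m-2$ with mean one. Each of the equations $\cos3m\varphi=\pm1$ has $3m$ equally spaced solutions on the circle. Let $\Phi_\pm$ give mass $F(\varphi-s)/(3m)$ to each solution of the corresponding equation.

An average over $3m$ equally spaced points equals the mean over the circle for all trigonometric polynomials of degree less than $3m$. So, for every trigonometric polynomial $Q$ of degree at most $m$,

$$EQ(\Phi_\pm)=\frac1{2\pi}\int_0^{2\pi}Q(\varphi)F(\varphi-s)\,d\varphi.$$

The choice $Q=1$ shows that the masses sum to one, and $Q=\cos^j\varphi$ shows that the moments agree. The choice $Q=|e^{i\varphi}-e^{is}|^2$ and Parseval's identity give

$$E(\cos\Phi_\pm-\cos s)^2\le E|e^{i\Phi_\pm}-e^{is}|^2=\sum_j(v_j-v_{j-1})^2=2m\lambda^2\le3/m^2.\qquad∎$$
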